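# Two-Sample Testing of Persistence Intensity Functions without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory for comparing persistence intensity functions assumes that their difference is smooth. We ask whether this assumption is needed when the points within each cloud are independent. For Vietoris–Rips diagrams of binomial or Poisson clouds in $\mathbb R^D$ with a merely bounded density, we prove that the intensity has every order of Hölder smoothness below $(D-1)/2$, and that this threshold is sharp. Equality of intensities can therefore be tested with no smoothness assumption. With $n$ diagrams per group, the minimax separation rate is $n^{-1/2+1/(4D)+o(1)}$ in every homological degree, for a norm that is $L^2$ in death time and cumulative in birth time. In degree zero this is the usual $L^2$ norm. For the planar weighted $L^2$ norm in positive degree, the rate lies between $n^{-1/2+1/(4D)-o(1)}$ and $n^{-1/2+1/(2D)+o(1)}$.

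## 1 Introduction

Suppose that two groups of point clouds are compared through the expected numbers of their topological features at each pair of scales. How irregular can the difference between the groups be? How small a difference can be detected if nothing is assumed about its regularity?

Han, Kim and Kim (2026) study this comparison when the weighted difference of the persistence intensity functions lies in a Sobolev ball. For smoothness $s$, they obtain the minimax rate $n^{-s/(2s+1)}$, which degenerates as $s\downarrow0$. Their lower bound realizes an arbitrary probability density as an intensity, by placing almost equally spaced points on a circle of random radius. The points of such a cloud are strongly dependent. The standard models that motivate their test, binomial and Poisson clouds, have independent points.

We show that independence changes the problem for Vietoris–Rips diagrams. Births and deaths are distances between sample points, so their distributions involve averages of the sampling density over spheres. The curvature of the spheres produces smoothness, and this smoothness survives the nonlocal pairing of births with deaths. The resulting testing exponent is governed by the ambient dimension, and it improves as the dimension grows.

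### 1.1 Related work

**Regularity of persistence intensity functions.** Chazal and Divol (2018) prove that intensities exist. Their smoothness statement passes from a $C^j$ sampling density to a $C^j$ intensity, with no gain. Wu, Kim and Rinaldo (2024) prove boundedness of Vietoris–Rips intensities.

**Minimax inference for persistence diagrams.** The intensity rates of Wu, Kim and Rinaldo (2024), Han, Kim and Kim (2026), and Pegoraro and Beraha (2026) assume smoothness. Divol and Lacombe (2021) treat transport losses, and Bagchi et al. (2026) treat mean landmark embeddings.

**Distance measures and signal detection.** Fourier decay of spheres is a classical tool for distance distributions (Mattila, 1987; Mattila and Sjölin, 1999) and chains of distances (Bennett, Iosevich and Taylor, 2016). Freezing all vertices outside one edge is the device behind the counting lemma of Lovász and Szegedy (2006). Combining a quadratic test with coordinatewise tests, and using sparse priors, are standard for $\ell^1$ bodies (Baraud, 2002; Ingster and Suslina, 2003). Our likelihood calculation borrows the averaging over shifts used in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

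### 1.2 Our contributions

First, we find the smoothness that independence forces on an intensity (Theorem 3.1). We also prove a stronger, $\ell^1$ bound on the Fourier coefficients of its one-variable sections (Theorem 3.2).

Second, we determine the minimax exponent for testing these sections (Theorems 4.2 and 4.4). The tests have finite-sample level under equality of intensities. The lower bound uses binomial or Poisson clouds and holds even if each whole cloud is observed up to translation. For the planar $L^2$ norm in positive degree, our upper and lower exponents do not match.

### 1.3 Organization

Section 2 fixes the model. Section 3 states the regularity results, and Section 4 treats testing. All proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Assumptions

Fix a dimension $D\ge2$ and a homological degree $k\ge0$, and put
$$\alpha:=(D-1)/2 .$$
Let $\mathbb B\subset\mathbb R^D$ be the ball of diameter one centered at the origin. Fix $\Lambda>1/|\mathbb B|$, and let $\mathcal F$ be the set of probability densities on $\mathbb B$ bounded by $\Lambda$.

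A cloud consists of $N$ independent points with density $f\in\mathcal F$. Here $N$ is either a fixed integer at least $2k+2$, or an independent Poisson variable with a fixed positive mean. In both cases $\pi_\ell:=\mathbb P(N=\ell)$ satisfies $\sum_\ell\pi_\ell C^\ell<\infty$ for every $C$.

Constants, including those in $\lesssim$, may depend on $D,k,\Lambda$, the law of $N$ and other fixed parameters. They are uniform over $\mathcal F$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

### 2.2 Persistence intensity functions

The Vietoris–Rips complex at scale $r$ is the clique complex of the graph joining points at distance at most $r$. Let $\mathrm{PD}$ be the degree-$k$ diagram of this filtration, in reduced homology over a field. Its points lie in $\Omega=\{(b,d):0\le b<d\le1\}$.

For $k\ge1$, the intensity $p$ is the density of $\mathbb E[\mathrm{PD}]$ on $\Omega$. For $k=0$, all births are zero and $p$ is a density on the death axis.

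For $0\le u<1$, the *section* $p^u$ is the intensity of the death times of features alive at scale $u$:
$$\int p^u\varphi=\mathbb E\sum_{(b,d)\in\mathrm{PD},\ b\le u<d}\varphi(d).$$
Thus $p^u(d)=\mathbf 1\{d>u\}\int_0^up(b,d)\,db$ when $k\ge1$. The sections determine $p$, so
$$\|p-q\|_*:=\sup_{0\le u<1}\|p^u-q^u\|_{L^2}$$
is a norm. For $k=0$ it equals $\|p-q\|_2$.

For $k\ge1$ we also use $\|p-q\|_w:=\|w(p-q)\|_{L^2(\Omega)}$. A *weight* $w$ is a smooth function on $\mathbb R^2$ that is positive on $\Omega$. Weighted intensities are extended by zero outside $\Omega$.

### 2.3 Minimax testing framework

We observe independent diagrams $X_1,\dots,X_n$ generated by $f\in\mathcal F$ and $Y_1,\dots,Y_n$ generated by $g\in\mathcal F$, with intensities $p$ and $q$. Fix $\gamma\in(0,1/2)$.

Let $\rho_n^*$ be the infimum of those $\rho$ for which some test has Type I error at most $\gamma$ whenever $p=q$, and Type II error at most $\gamma$ whenever $\|p-q\|_*\ge\rho$. Define $\rho_n^w$ in the same way from $\|\cdot\|_w$. Neither definition involves a smoothness class.

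## 3 Regularity of persistence intensity functions

**Theorem 3.1 (Automatic smoothness).** *Let $k\ge1$.*

1. *For $0<s<\alpha$, every intensity agrees on $\Omega$ with a function whose Hölder norm in $C^s(\mathbb R^2)$ is bounded uniformly over $\mathcal F$. If $w=(d-b)^m$ with an integer $m\ge\alpha$, then $\sup_{f\in\mathcal F}\|wp\|_{H^s(\mathbb R^2)}<\infty$.*
2. *For $s>\alpha$ and every weight $w$, $\ \sup_{f,g\in\mathcal F}\|w(p-q)\|_{H^s(\mathbb R^2)}=\infty$.*

**Theorem 3.2 (Summable spectrum).** *Let $k\ge0$. For every $f\in\mathcal F$ and $0\le u<1$, there are coefficients $c_j$ such that $p^u(d)=\sum_{j\in\mathbb Z}c_je^{ijd}$ on $(u,1)$ and, uniformly in $u$,*
$$\sum_{|j|\ge\lambda}|c_j|\lesssim\lambda^{-\alpha}\log^2\lambda,\qquad\lambda\ge2 .$$

## 4 Testing procedure

### 4.1 Hypotheses and test function

We test $\mathrm H_0:p=q$. Call $Z=\sum_{(b,d)\in\mathrm{PD}}\varphi(b,d)\in\mathbb R^m$ *admissible* if its covariance matrix is at most $C_0I$ for every $f\in\mathcal F$, with $C_0$ as in Lemma A.1.

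Take admissible statistics $Z_1,\dots,Z_J$ of dimensions $m_1,\dots,m_J$. Form $G=\lceil8\log(J/\gamma)\rceil$ disjoint blocks of indices, each consisting of two halves of size $n'=\lfloor n/(2G)\rfloor$. Within a block, let $T_j$ be the inner product of the two half-averages of $Z_j(X_i)-Z_j(Y_i)$. We reject if, for some $j$, more than half of the blocks satisfy
$$T_j>4C_0\sqrt{m_j}/n' .$$

**Lemma 4.1.** *For $n\ge2G$, this test has Type I error at most $\gamma$. There is a constant $C$ such that its Type II error is at most $\gamma$ whenever, for some $j$,*
$$|\mathbb EZ_j(X_1)-\mathbb EZ_j(Y_1)|^2\ge C\sqrt{m_j}\,\log(2J)/n .$$

### 4.2 Power analysis

**Roadmap.** We apply one quadratic statistic to the frequencies below $n^{1/D}$ and test the higher frequencies individually. For the lower bound, we perturb the sampling density on a sparse random collection of frequency shells.

#### 4.2.1 Upper bound for the separation rate

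**Theorem 4.2.** *For every $k\ge0$,*
$$\rho_n^*\lesssim n^{-\frac12+\frac1{4D}}(\log n)^{5/4}.$$
*For every $k\ge1$, weight $w$ and $\varepsilon>0$, we have $\rho_n^w\lesssim n^{-\frac12+\frac1{2D}+\varepsilon}$.*

**Corollary 4.3.** *Let $k\ge1$ and $w=(d-b)^m$ with an integer $m\ge\alpha$. On pairs from $\mathcal F$ satisfying the nondegeneracy condition (A3) of Han, Kim and Kim (2026), their bandwidth-aggregated test has separation rate at most $n^{-1/2+1/(2D)+o(1)}$ in $\|\cdot\|_w$, with no Sobolev assumption.*

By Theorem 4.2, the rate $n^{-s/(2s+1)}$ is too slow by a power of $n$ for our clouds whenever $s<\alpha$.

#### 4.2.2 Lower bound for the minimax rate

**Theorem 4.4.** *For every $k\ge0$, $\varepsilon>0$ and all large $n$,*
$$\rho_n^*\ge n^{-\frac12+\frac1{4D}-\varepsilon}.$$
*For $k\ge1$, the same bound holds for $\rho_n^w$. Both bounds remain true for tests that observe every cloud up to translation.*

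Hence $\rho_n^*=n^{-1/2+1/(4D)+o(1)}$.

**Remark 4.1.** A one-variable Sobolev ball of order $\alpha$ has the slower rate $n^{-2\alpha/(4\alpha+1)}$. For planar clouds this is $n^{-1/3}$, whereas $\rho_n^*=n^{-3/8+o(1)}$. The improvement comes from Theorem 3.2.

## 5 Conclusion

For independent points with a bounded density, smoothness of Vietoris–Rips intensities is a consequence of the sampling model, and equality can be tested at a polynomial rate. The exact exponent for the planar $L^2$ norm in positive degree remains open. Our arguments do not cover Čech filtrations or sampling from submanifolds.

# Supplementary Material

## A Background materials

For a pair $e$ of point indices, let $r_e$ be the distance between the two points. Let $H=\mathbf 1_{[0,\infty)}$ and $\Delta_t\varphi=\varphi(\cdot+t)-\varphi$.

### A.1 Edge lengths

**Lemma A.1.**

1. *Given $N=\ell$, the edge lengths of a forest have joint density at most $\prod_e(Cr_e^{D-1})$. Any $D^2$ distinct edges have their lengths in prescribed intervals of length $O(t)$ with probability $O(t^{D+1})$.*
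2. *The functions $p$ and $p^u$ are uniformly bounded. For some $C_0$, the second moments of $\sum_{\mathrm{PD}}\mathbf 1\{b\le u<d\}\varphi(d)$ and, when $k\ge1$, of $\sum_{\mathrm{PD}}\varphi(b,d)$ are at most $C_0\|\varphi\|_2^2$.*

*Proof.* The density bound follows by integrating out leaves in polar coordinates. A graph whose spanning forest has at most $D$ edges has at most $D(D+1)/2<D^2$ edges. So any $D^2$ edges contain a forest with $D+1$ edges.

A diagram on $\ell$ points has at most $2^\ell$ points. Each death is an edge length, and for $k\ge1$ the birth is the length of another edge. One or two edges always form a forest. Summing over these edges and over $\ell$ proves part 2, using $(\sum\varphi)^2\le2^\ell\sum\varphi^2$ for the second moments. ∎

### A.2 Fourier estimates

We use the following standard formulas (Stein and Weiss, 1971).

The ball of radius $r$ has Fourier transform $r^D\phi(r|\xi|)$, where $\phi$ is smooth and $|\phi^{(i)}(x)|\lesssim\langle x\rangle^{-\alpha-1}$ for each $i\ge0$. For $0\le r\le2$, this transform is $O(\langle\xi\rangle^{-\alpha-1})$ and its $r$-derivative is $O(\langle\xi\rangle^{-\alpha})$.

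The average $\mathsf j(x)$ of $\cos(x\theta_1)$ over $\theta$ in the unit sphere satisfies, with $c_D>0$,
$$x^\alpha\mathsf j(x)=c_D\cos(x-\alpha\pi/2)+O(\langle x\rangle^{-1}),\qquad x\ge0. \tag{1}$$

For $\operatorname{Re}\zeta>0$, the transform of $e^{-\zeta|x|}$ is a constant times $\zeta(\zeta^2+|\xi|^2)^{-\alpha-1}$. For $\zeta=1+i\omega$, its modulus is therefore
$$O\big(\langle\omega\rangle^{-\alpha}\langle|\omega|-|\xi|\rangle^{-\alpha-1}\big). \tag{2}$$

**Lemma A.2.** *Let $0<t\le1/D$, $K=\Delta_t^DH$ and $b\in\mathbb R$. Let $F_1,F_2,F_3$ be supported in $\mathbb B$ and bounded by one. Let $I,I'\subset[0,1]$ be intervals with $|I|\le t$. Then*
$$\Big|\int K(b-r_{12})F_1(x_1)F_2(x_2)\,dx\Big|\lesssim t^{\alpha+1}, \tag{3}$$
$$\Big|\int K(b-r_{12})\mathbf 1_I(r_{13})\mathbf 1_{I'}(r_{23})\prod_{i=1}^3F_i(x_i)\,dx\Big|\lesssim t^{\alpha+2}\log(1/t). \tag{4}$$

*Proof.* Since $K$ is supported in $[-Dt,0]$, we may assume $|b|\le1$. The Fourier transform of $x\mapsto K(b-|x|)$ is a $D$-th difference of $r\mapsto r_+^D\phi(r|\xi|)$. For $r\le2$, the weak $D$-th derivative of this function is $O(\langle\xi\rangle^{\alpha})$. As $D=2\alpha+1$, the transform is at most
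$$C\min\{\langle\xi\rangle^{-\alpha-1},\,t^D\langle\xi\rangle^\alpha\}\le Ct^{\alpha+1}.$$
Convolution with this kernel thus has $L^2$ operator norm $O(t^{\alpha+1})$, which proves (3).

For (4), replace the two indicators by general functions $A(x_1-x_3)$ and $A'(x_2-x_3)$, and call the integral $\mathcal T(A,A')$. Then
$$|\mathcal T(A,A')|\lesssim t^{\alpha+1}\min\big\{\|A\|_2\|A'\|_2,\ \|\hat A\|_\infty\|\hat A'\|_1\big\}.$$
The first bound follows by fixing $x_3$. For the second, expand $A'$ in plane waves and absorb them into $F_2$ and $F_3$. The integrand in $x_1$ is then $F_1$ times two convolutions, and Cauchy–Schwarz applies.

Now take $A=\mathbf 1_I(|\cdot|)$ and $A'=\mathbf 1_{I'}(|\cdot|)$. Let $A_j$ be the part of $A$ with frequencies $2^j\le\langle\xi\rangle<2^{j+1}$, and put $t_j=\min(t,2^{-j})$. Then
$$\|\hat A_j\|_\infty\lesssim t_j2^{-j\alpha},\qquad\|A_j\|_2\lesssim t_j2^{j/2}.$$
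Split $A'$ at $\langle\xi\rangle=2^j$. The low part has Fourier $L^1$ norm $O(2^{j\alpha})$, and the high part has $L^2$ norm $O(2^{-j/2})$. Hence $|\mathcal T(A_j,A')|\lesssim t^{\alpha+1}t_j$. Summing over $j\ge0$ gives (4). ∎

## B Proofs for Section 3

Part 2 of Theorem 3.1 uses the lower-bound construction and is proved in Section C.3.

### B.1 Reduction to a single edge

We first extend the expected persistent Betti number across the diagonal. Fix $N=\ell$, and encode two graphs on the points by binary edge vectors $y,z$. Call an edge *inverted* if $(y_e,z_e)=(1,0)$.

If no edge is inverted, let $\Phi(y,z)\le2^\ell$ be the rank of the induced map between the reduced degree-$k$ homologies of the clique complexes. Extend $\Phi$ to be affine in each pair $(y_e,z_e)$. This is the rule
$$\Phi(1,0)=\Phi(1,1)-\Phi(0,1)+\Phi(0,0)$$
in each coordinate pair. Finally, reset $\Phi$ to zero when more than $D^2$ edges are inverted. Then $|\Phi|\le3^{D^2}2^\ell$, and:

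**(P)** The mixed difference of $\Phi$ in $y_e$ and $z_e$ vanishes when fewer than $D^2$ other edges are inverted.

For $(b,d)\in\mathbb R^2$, define
$$B_\ell(b,d)=\mathbb E\,\Phi\big((H(b-r_e))_e,(H(d-r_e))_e\big),\qquad B=\sum_\ell\pi_\ell B_\ell .$$
The function $B$ is bounded. For $0\le b\le d$, it is the expected number of features born by $b$ and dying after $d$. Write $\Delta_{1,t}$ and $\Delta_{2,t}$ for differences in its two arguments.

**Lemma B.1.** *Let $Q=D^3$, $0<t\le1/Q$ and $K=\Delta_t^DH$. For all $b,d\in\mathbb R$ and $d'\in\{d,d+t\}$,*
$$\Delta_{1,t}^QB_\ell(b,d')=\sum_i\mathbb E\big[K(b+\theta_i-r_{e_i})\Psi_i\big]+O(C^\ell t^{D+1}).$$
*There are at most $C^\ell$ terms. Each $\Psi_i$ is a function, bounded by $C^\ell$, of $\mathbf 1\{b<d\}$ and of the indicators $H(b+\theta_{i,e}-r_e)$ and $H(d'-r_e)$ for $e\ne e_i$. The shifts satisfy $0\le\theta_i\le(Q-D)t$ and $0\le\theta_{i,e}\le Qt$. The edges, shifts and functions do not depend on $b,d,d'$. The same statement holds with the two arguments exchanged.*

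*Proof.* Give each edge its own first threshold, and let $\tau_e$ increase that threshold by $t$. After ordering the edges,
$$\Delta_{1,t}=\prod_e\tau_e-1=\sum_e(\tau_e-1)\prod_{e'<e}\tau_{e'} .$$
Its $Q$-th power has at most $\ell^{2Q}$ terms, and all first thresholds remain in $[b,b+Qt]$. In each term, either $D^2$ distinct edges are differenced or one edge is differenced at least $D$ times.

In the first case, the integrand vanishes unless those $D^2$ lengths lie in $[b,b+Qt]$. By Lemma A.1, such terms belong to the remainder.

In the second case, keep $(\tau_e-1)^D$ and expand the other differences into shifts. Each resulting term has the form
$$\pm\,\mathbb E\big[K(b+\theta-r_e)\,(\Phi|_{y_e=1}-\Phi|_{y_e=0})\big].$$
The second factor depends on $r_e$ only through $z_e=H(d'-r_e)$. Replace $z_e$ by $\mathbf 1\{b<d\}$.

If $|b-d|>Qt$, this changes nothing where the first factor is nonzero. Otherwise, by (P), it matters only when $D^2$ other edges are inverted. Their lengths then lie in $[d,b+Qt]$, an interval of length at most $2Qt$. Lemma A.1 and a union bound put this error in the remainder.

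The proof for the second argument is the same, with $y_e$ replaced by $\mathbf 1\{d<b\}$. ∎

### B.2 Proof of Theorem 3.1, part 1

Subtract the cases $d'=d+t$ and $d'=d$ of Lemma B.1, changing the second thresholds one edge at a time. Apart from the remainder, we get at most $C^\ell$ terms
$$\mathbb E\big[K(b+\theta-r_e)\,\mathbf 1\{d<r_{e'}\le d+t\}\,\Psi\big],\qquad e'\ne e .$$
Here $|\Psi|\le C^\ell$, and $\Psi$ depends only on comparisons of each length other than $r_e$ with at most two thresholds. Label the points so that $e=\{1,2\}$.

Suppose $e'$ is disjoint from $e$, and condition on all points except $x_1,x_2$. The comparisons involving either free point have at most $4^\ell$ outcomes. Thus $\Psi$ is a sum of at most $16^\ell$ products $F_1(x_1)F_2(x_2)$, each bounded by $C^\ell$. By (3), the conditional expectation is $O(C^\ell t^{\alpha+1})$. The condition on $r_{e'}$ supplies another factor $O(t)$.

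Suppose instead that $e'=\{1,3\}$, and condition on all points except $x_1,x_2,x_3$. The same decomposition gives at most $C^\ell$ integrals of the form (4), with coefficients bounded by $C^\ell$.

Since $D+1\ge\alpha+2$, summing over $\ell$ and exchanging the arguments yields
$$\|\Delta_{1,t}^Q\Delta_{2,t}B\|_\infty+\|\Delta_{2,t}^Q\Delta_{1,t}B\|_\infty\lesssim t^{\alpha+2}\log(1/t). \tag{5}$$

The distribution $\tilde p=-\partial_1\partial_2B$ equals $p$ on $\{0<b<d\}$. Split its Littlewood–Paley piece at frequency $\lambda$ smoothly into two parts, on which $|\omega_1|\asymp\lambda$ and $|\omega_2|\asymp\lambda$ respectively. Take $t=c/\lambda$ with $c$ small.

If the first part has cutoff $\chi(\omega/\lambda)$, it is obtained from $\Delta_{1,t}^Q\Delta_{2,t}B$ by the multiplier
$$\frac{\omega_1\omega_2\,\chi(\omega/\lambda)}{(e^{it\omega_1}-1)^Q(e^{it\omega_2}-1)}=\lambda^2\chi_1(\omega/\lambda),$$
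where $\chi_1$ is a fixed smooth function of compact support. By (5), this part is $O(\lambda^{-\alpha}\log\lambda)$ in supremum norm. The second part is treated symmetrically, and the low-frequency piece is bounded because $B$ is. Hence $\tilde p$ is uniformly bounded in $C^s(\mathbb R^2)$ for every $s<\alpha$.

For $k\ge1$, $B$ vanishes when $b<0$ or $d>1$. So for $w=(d-b)^m$ with $m\ge\alpha$, the function $wp=(d-b)_+^m\tilde p$ has fixed compact support and is uniformly bounded in $C^{s'}$ for all $s'<\alpha$. Taking $s<s'<\alpha$ bounds it in $H^s$. ∎

### B.3 Proof of Theorem 3.2

The function $B(u,\cdot)$ is constant on each side of $[0,1]$. Let $c_j$ be the Fourier coefficients on $[-\pi,\pi]$ of the distribution $-\partial_2B(u,\cdot)$, which equals $p^u$ on $(u,1)$.

Put $t=1/(Q\lambda)$. For $\lambda\le|j|<2\lambda$, the $j$-th coefficient of $\Delta_{2,t}^QB(u,\cdot)$ has modulus comparable to $|c_j|/\lambda$. By dyadic summation, it suffices to show that these coefficients have total modulus $O(\lambda^{-\alpha-1}\log^2\lambda)$.

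Apply Lemma B.1 to the second argument. The remainder contributes $O(\lambda t^{D+1})$, which is small enough. In a main term, condition on all points outside the distinguished edge and decompose as in Section B.2. Up to factors $C^\ell$, it is enough to treat
$$W(d)=\iint K(d+\theta-|x-x'|)F(x,d)F'(x',d)\,dx\,dx' .$$
Here $F,F'$ are supported in $\mathbb B$ in their first argument, and have bounded supremum and total variation in $d$. Indeed, for a fixed free point, each outcome of its comparisons occurs on an interval of $d$. The coefficient of each product is a step function with at most $\ell^2+1$ jumps, which we absorb into $F$.

The function $K_0(z)=e^{-z}K(z+\theta)$ is supported in $[-1,0]$. It agrees with its $2\pi$-periodization on $[-\pi-1,\pi]$. With $\zeta=1+i\omega$, its Fourier coefficients are
$$\hat K_0(\omega)=\frac{e^{\theta\zeta}(e^{t\zeta}-1)^D}{2\pi\zeta},\qquad\text{so that}\qquad|\hat K_0(\omega)|\langle\omega\rangle^{-\alpha}\lesssim(\lambda+|\omega|)^{-\alpha-1}. \tag{6}$$

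Let $F_a(x)$ and $F'_{a'}(x')$ be the Fourier coefficients in $d$ of $e^dF$ and $F'$. Bounded variation gives $|F_a|\lesssim\langle a\rangle^{-1}$ and $|F'_{a'}|\lesssim\langle a'\rangle^{-1}$. Then
$$\hat W(j)=\sum_{\omega+a+a'=j}\hat K_0(\omega)\iint e^{-(1+i\omega)|x-x'|}F_a(x)F'_{a'}(x')\,dx\,dx' .$$
The sum converges absolutely by Young's inequality, since all three sequences are dominated by sequences in $\ell^{3/2}$.

By (2) and Plancherel's identity, the double integral is at most
$$C\langle\omega\rangle^{-\alpha}\int\langle|\omega|-|\xi|\rangle^{-\alpha-1}|\hat F_a(\xi)|\,|\hat F'_{a'}(-\xi)|\,d\xi .$$
The sum of $\langle|\omega|-|\xi|\rangle^{-\alpha-1}$ over $\omega\in\mathbb Z$ is bounded uniformly in $\xi$. Also $\lambda+|\omega|\gtrsim\lambda+|a+a'|$ when $|j|\le2\lambda$. Using (6) and Cauchy–Schwarz in $\xi$,
$$\sum_{|j|\le2\lambda}|\hat W(j)|\lesssim\sum_{a,a'}\frac{(\lambda+|a+a'|)^{-\alpha-1}}{\langle a\rangle\langle a'\rangle}\lesssim\sum_{l\in\mathbb Z}\frac{\log(2+|l|)}{\langle l\rangle(\lambda+|l|)^{\alpha+1}}\lesssim\frac{\log^2\lambda}{\lambda^{\alpha+1}} .$$
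Averaging over the conditioned points and summing over $\ell$ completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

Let $\mu_j$ be the difference of the means of $Z_j$. It vanishes when $p=q$. Independence of the two halves gives
$$\mathbb ET_j=|\mu_j|^2,\qquad\operatorname{Var}T_j\le4C_0|\mu_j|^2/n'+4C_0^2m_j/n'^2 .$$
By Chebyshev's inequality, a block decides wrongly with probability at most $1/4$, both when $\mu_j=0$ and when $|\mu_j|^2\ge128C_0\sqrt{m_j}/n'$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-G/8}\le\gamma/J$. A union bound over $j$ finishes the proof. ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

Put $\lambda=\lceil n^{1/D}\rceil$. For each $u\in\{0,1/n,\dots,1-1/n\}$, let $\Pi$ be the orthogonal projection in $L^2(u,1)$ onto trigonometric polynomials of degree at most $\lambda$. Use the statistics $\sum_{\mathrm{PD}}\mathbf 1\{b\le u<d\}\varphi(d)$, where $\varphi$ is either

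- the vector formed by a real orthonormal basis of the range of $\Pi$, or
- one of $(1-\Pi)\cos(j\,\cdot)$ and $(1-\Pi)\sin(j\,\cdot)$, with $\lambda<j\le n^2$.

These $O(n^3)$ statistics are admissible by Lemma A.1. Suppose that none meets the power condition of Lemma 4.1. Write $h=p^u-q^u=\sum_jc_je^{ij\cdot}$ as in Theorem 3.2. Then
$$\begin{aligned}\|h\|_2^2&\le\|\Pi h\|_2^2+\sum_{|j|>\lambda}|c_j|\,\Big|\int_u^1 h\,(1-\Pi)e^{ij\cdot}\Big|\\&\lesssim\frac{\sqrt\lambda\log n}{n}+\frac{\log^2n}{\lambda^{\alpha}}\sqrt{\frac{\log n}n}+\frac{\log^2n}{n^{2\alpha}}\ \lesssim\ n^{-1+\frac1{2D}}(\log n)^{5/2}.\end{aligned}$$
Boundedness of the intensities gives $\|p^u-p^{u'}\|_2\lesssim|u-u'|^{1/2}$, so the estimate extends to every $u$. This proves the first bound.

For the second, fix $s<\alpha$ and partition $\Omega$ by a square grid of mesh $1/\lambda$, where now $\lambda=\lceil n^{1/(2s+1)}\rceil$. Use one statistic, formed from an orthonormal basis of the piecewise polynomials of degree at most $\lceil\alpha\rceil$. Its dimension is $O(\lambda^2)$. By Theorem 3.1 and Taylor's formula, the projection error of $p-q$ is $O(\lambda^{-s})$. Hence
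$$(\rho_n^w)^2\lesssim\lambda/n+\lambda^{-2s}\lesssim n^{-2s/(2s+1)} .$$
Letting $s\uparrow\alpha$ proves Theorem 4.2.

Proposition 6.1 of Han, Kim and Kim (2026) gives their aggregated test the rate $(\sqrt{\log\log n}/n)^{s/(2s+1)}$ when $w(p-q)$ lies in a Sobolev ball of order $s$ and their assumptions (A1)–(A4) hold. Here (A1) and (A2) are immediate. The proof of Lemma A.1 bounds the intensity given $N=\ell$ by $C^\ell$, which gives (A4). Theorem 3.1 supplies the Sobolev condition for every $s<\alpha$. ∎

### C.3 Construction of the alternatives

Fix a smooth radial density $f_0$, supported in $\mathbb B$ and positive in its interior, with $\|f_0\|_\infty<\Lambda$. Let $p_0$ be its intensity.

Take $k+1$ antipodal pairs on a circle inside $\mathbb B$. With positive probability, the cloud consists of nonempty tiny clusters near these points. At a fixed scale $u$ slightly below the circle's diameter, its complex is a join of $k+1$ pairs of disjoint simplices, and so is homotopy equivalent to $S^k$. Thus $p_0^u\ne0$, and $p_0^u$ is continuous on $(u,1)$ by Theorem 3.2. Fix $0\le\psi\in C_c^\infty(u,1)$ with $\int\psi p_0^u>0$.

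Let $0<\varepsilon<1/4$, $\lambda\to\infty$ and $\kappa=\lambda^\varepsilon$. We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-A})$ for every $A$. If $F$ is a trigonometric polynomial with frequencies in $\kappa\mathbb Z^D$, rapid decay of $\hat f_0$ gives
$$\int f_0F=\operatorname{mean}(F)+O(\lambda^{-\infty})\|F\|_\infty , \tag{7}$$
where the mean is taken over a period.

**Frequency shells.** Between radii $\lambda$ and $2\lambda$, choose $L\asymp\lambda/\kappa$ annuli of width $4\sqrt D\kappa$, separated by gaps $\kappa$. Each contains at least $c(\lambda/\kappa)^{D-1}$ points of $\kappa\mathbb Z^D$. By the pigeonhole principle, the $a$-th annulus contains a set $\Xi_a$ of
$$M\asymp\lambda^{D-1}\kappa^{-D}$$
lattice points, no two opposite, whose norms lie within one of a radius $\varrho_a$ of that annulus.

For $S\subset\{1,\dots,L\}$ with $1\le|S|=\nu\le\sqrt L$, put $\Xi_S=\bigcup_{a\in S}\Xi_a$ and
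$$V(r)=\nu^{-1/2}\sum_{a\in S}\cos(\varrho_ar-\alpha\pi/2),\qquad\delta=\kappa^{-2}\lambda^{-\alpha}\nu^{-1/2}.$$
Against a fixed smooth compactly supported function, a product of cosines from different shells has integral $O(\lambda^{-\infty})$, as does a single cosine. Therefore $\|V\|_{L^2(0,1)}\lesssim1$, and $V\to0$ weakly along any sequence of sets $S$.

**Lemma C.1.** *For all large $\lambda$ and every such $S$, there is a real trigonometric polynomial $h_S$ with frequencies in $\pm\Xi_S$ and*
$$\|h_S\|_\infty\le\kappa^{-1/2},\qquad|\hat h_S(\xi)|^2\le(\nu M)^{-1}, \tag{8}$$
*such that the density $f_S\propto f_0(1+h_S)$ belongs to $\mathcal F$ and its intensity satisfies*
$$\int\psi V\,(p_S^u-p_0^u)\gtrsim\delta . \tag{9}$$

*Proof.* With independent standard normal coefficients, let
$$h(x)=\kappa^{-1}(\nu M)^{-1/2}\sum_{\xi\in\Xi_S}\big(\eta_\xi\cos(\xi\cdot x)+\eta'_\xi\sin(\xi\cdot x)\big).$$
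Its covariance is $R(x)=\kappa^{-2}(\nu M)^{-1}\sum_{\xi\in\Xi_S}\cos(\xi\cdot x)$. With probability $1-O(\lambda^{-\infty})$, all the normal coefficients have modulus at most $\kappa$. Gaussian tails on a grid of polynomial size then show that (8) holds with probability $1-O(\lambda^{-\infty})$.

Let $Z=\sum_{\mathrm{PD}}\mathbf 1\{b\le u\}\psi(d)V(d)$, so that $|Z|\lesssim2^N\sqrt\nu$. Write $\mathbb E_0$ for expectation under $f_0$, and put
$$\Theta(h)=\mathbb E_0\Big[Z\prod_{i\le N}(1+h(x_i))\Big].$$
By Wick's formula, the Gaussian expectation of the product is the sum, over all matchings of the points, of the products of $R$ along the matched pairs. The empty matching gives $\Theta(0)$.

*Matchings with at least two edges.* By (7), $\sigma^2:=\mathbb E_0R(x_1-x_2)^2\lesssim\kappa^{-4}/(\nu M)$. Disjoint edges are independent, so these matchings contribute at most
$$C\sqrt\nu\sum_{j\ge2}\sum_{\ell\ge2j}\pi_\ell2^\ell\frac{\ell!\,\sigma^j}{2^jj!\,(\ell-2j)!}\lesssim\sqrt\nu\,\sigma^2\lesssim\delta\,\kappa^{D-2}\lambda^{-\alpha}=o(\delta).$$

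*Matchings with one edge.* Since $f_0$ and $Z$ are rotation invariant, we may replace $R$ by its spherical average, which we write as $\delta r^{-\alpha}U(r)$. By (1),
$$U(r)=\frac{c_D}{\sqrt\nu\,M}\sum_{\xi\in\Xi_S}\Big(\frac\lambda{|\xi|}\Big)^\alpha\cos(|\xi|r-\alpha\pi/2)+O\Big(\frac{\sqrt\nu}{\langle\lambda r\rangle}\Big).$$
The error tends to zero in $L^2(0,1)$. Separation of the shells gives $\|U\|_{L^2(0,1)}\lesssim1$.

Expand $Z$ over diagram points. Almost surely, each death is the length of exactly one edge. The terms in which this is the matched edge contribute
$$\delta\int\chi\,UV,\qquad\chi(r)=\psi(r)p_0^u(r)r^{-\alpha}\ge0 .$$
If $\chi$ is smooth, only the frequency differences $|\xi|-\varrho_a$ with $\xi\in\Xi_a$ survive in the limit. For these, $\cos((|\xi|-\varrho_a)r)\ge\cos1$. Hence $\liminf\int\chi UV\ge c\int\chi$, with $c>0$ depending only on $D$. Since $\|UV\|_1\lesssim1$, uniform approximation extends this to our continuous $\chi$.

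The remaining terms involve two distinct edges. By Lemma A.1, they contribute
$$\delta\iint\Gamma(d,r)V(d)U(r)\,dd\,dr,$$
where $\Gamma$ is a bounded kernel independent of $\lambda$ and $S$. The corresponding operator is compact and $V\to0$ weakly, so this contribution is $o(\delta)$.

*Choice of a realization.* We have shown that $\mathbb E\,\Theta(h)-\Theta(0)\gtrsim\delta$, uniformly in $S$. Moreover,
$$|\Theta(h)|\lesssim\sqrt\nu\sum_\ell\pi_\ell2^\ell\Big(1+\int f_0|h|\Big)^\ell .$$
By Jensen's inequality, $\int f_0|h|$ has uniformly bounded exponential moments of each order. Thus $\mathbb E\,\Theta(h)^2\lesssim\nu$, and the event on which (8) fails contributes only $O(\lambda^{-\infty})$. Some realization $h_S$ therefore satisfies both (8) and $\Theta(h_S)-\Theta(0)\gtrsim\delta$.

By (7), the normalizing constant of $f_S$ is $1+O(\lambda^{-\infty})$. This gives $f_S\in\mathcal F$ and (9). ∎

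**Proof of Theorem 3.1, part 2.** Take $\nu=1$. The left side of (9) is the pairing of $w(p_S-p_0)$ with
$$\mathbf 1_{[0,u]}(b)\,\psi(d)V(d)/w(b,d).$$
In the variable $d$, this is a smooth compactly supported function times a cosine of frequency at least $\lambda$. Its $H^{-s}$ norm is therefore $O(\lambda^{-s})$. Hence $\|w(p_S-p_0)\|_{H^s}\gtrsim\lambda^{s-\alpha-2\varepsilon}$, which diverges when $2\varepsilon<s-\alpha$. ∎

### C.4 Proof of Theorem 4.4

Choose $\lambda$ so that $n=\lambda^D\kappa^{-D-2}$, and let $S$ be uniform among sets of size $\nu=\lfloor\sqrt L\rfloor$. We compare the null pair $(f_0,f_0)$ with the alternatives $(f_0,f_S)$.

**Step 1: separation.** The weight is bounded below on $[0,u]\times\operatorname{supp}\psi$. By (9) and Cauchy–Schwarz, the distance between $p_S$ and $p_0$ in either norm is at least
$$c\delta\gtrsim\lambda^{-(2D-1)/4-2\varepsilon}. \tag{10}$$

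**Step 2: averaging over translations.** For a cloud $x$, put
$$\mathcal L_S(x)=\operatorname{mean}_v\prod_{i\le N}\big(1+h_S(x_i+v)\big).$$
We claim that, modulo translation, the law of the cloud under $f_S$ is within $O(\lambda^{-\infty})$ in total variation of the measure $\mathcal L_S\,d\mathbb P_0$.

Fix $N=\ell\ge1$ and use the coordinates $x_i'=x_i-x_1$. Put
$$A(v)=\prod_if_0(x_i'+v),\qquad F(v)=\prod_i\big(1+h_S(x_i'+v)\big).$$
Up to the normalization of $f_S$, the two densities at $x'$ are $\int AF$ and $\operatorname{mean}(F)\int A$. They differ by at most $2^\ell\sum_{\xi\in\kappa\mathbb Z^D\setminus\{0\}}|\hat A(\xi)|$. Integration by parts in $v$ gives, for every $j$,
$$\int|\hat A(\xi)|\,dx'\le C_j\ell^{2j}|\xi|^{-2j}.$$
Summing over $\xi$ and $\ell$ proves the claim. The error remains negligible for $n$ independent clouds.

**Step 3: the second moment.** For two sets $S,S'$, let
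$$c(v)=\operatorname{mean}_x\,h_S(x+v)h_{S'}(x).$$
This function has mean zero and is bounded by one. By Parseval's identity and (8),
$$\operatorname{mean}(c^2)=\sum_\xi|\hat h_S(\xi)|^2|\hat h_{S'}(\xi)|^2\le\frac{2|S\cap S'|}{\nu^2M}\lesssim\frac{|S\cap S'|}{n\kappa}.$$
By (7) and a second-order expansion of the generating function of $N$,
$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\operatorname{mean}_v\mathbb E(1+c(v))^N+O(\lambda^{-\infty})\le1+\frac{C|S\cap S'|}{n\kappa}+O(\lambda^{-\infty}).$$

Let $\bar{\mathcal L}$ be the average over $S$ of the product of $\mathcal L_S$ over the $n$ clouds of the second group. Then $\mathbb E_0\bar{\mathcal L}\to1$ by (7).

For independent $S,S'$, the exponential moments of $|S\cap S'|$ are at most those of a binomial variable with parameters $\nu$ and $\nu/L$ (Hoeffding, 1963, Theorem 4). Since $\nu^2\le L$,
$$\mathbb E_0\bar{\mathcal L}^2\le(1+o(1))\,\mathbb E\,e^{C|S\cap S'|/\kappa}\le(1+o(1))\exp(e^{C/\kappa}-1)\longrightarrow1 .$$
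Thus $\bar{\mathcal L}\to1$ in $L^2$.

By Step 2, the null and the mixture of alternatives are at vanishing total variation distance when the clouds are observed up to translation. Diagrams are functions of these observations. For large $n$, no test therefore has both errors at most $\gamma<1/2$ at the separation (10). Finally $n=\lambda^{D-(D+2)\varepsilon}$, and $\varepsilon$ is arbitrarily small, which gives the exponent $(2D-1)/(4D)$. ∎
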